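\documentclass[a4paper,reqno,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,framed}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Rates for Derivative-Free Minimization\\
of Convex Lower-$\C^2$ Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study convex problems whose objective and constraint are maxima of smooth,
possibly nonconvex, functions over a compact index set. Let $K$ bound the
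curvature of these pieces, let $d_j$ bound the $j$th Kolmogorov width of their
gradients at each point, and let the domain in $\RR^m$ have radius $R$. We prove
that in high dimension the optimal error after $n$ iterations is
\[
\min_{0\le j\le n}\Big\{\frac{KR^2j}{n^2}+\frac{d_jR}{\sqrt n}\Big\},
\]
up to constants and logarithmic factors in the number of iterations. A
deterministic algorithm attains this error with nearly $m$ function values per
iteration and no access to the pieces. No randomized method does better, even if
each iteration reveals the values of all pieces and the gradient of any one. The
total number of function values is also optimal among deterministic methods, up
to logarithms. When the index set is $[0,1]^p$ and the gradients have $s$ bounded
derivatives in the index, we find the optimal rate up to a constant. It has a
phase transition at $s=p/2$, and it equals $n^{-5/4}$ for $s=p=1$.
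\end{abstract}

\section{Introduction}

This paper determines how quickly one can solve
\begin{equation}\label{P}
(P):\quad \min\{f(x): g(x)\le 0,\ x\in X\},
\end{equation}
where $X\subseteq\RR^m$ is compact and convex, and the convex functions $f$ and
$g$ have lower-$\C^2$ representations. This means that each is a maximum of smooth
\emph{pieces}, indexed by a compact set $T$. Finite minimax problems and
semi-infinite programs are the main examples. Bauschke, Hare and Moursi \cite{BHM}
assume that the pieces can be evaluated. They interpolate active pieces at $m+1$
points, pass the resulting slope to the CoMirror method \cite{BBGT}, and obtain
the error $O(n^{-1/2})$ after $n$ iterations, as one would with exact
subgradients. Their work raises two questions. What is the best rate that a
lower-$\C^2$ representation makes possible? Does an algorithm need access to the
representation in order to reach it?

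The two extreme cases are well understood. In high dimension, the optimal
first-order rates are $n^{-1/2}$ for Lipschitz functions and $n^{-2}$ for smooth
functions \cite{NY,Nes}. Passing to function values costs a further factor of
about $m$. For Lipschitz functions, see the upper bounds in \cite{Pro,LSV} and the
recent lower bounds of Kerger \cite{Ker} and Zhang et al.\ \cite{ZZQL}. For smooth
functions, see Wu et al.\ \cite{Wu} and Dorn et al.\ \cite{Dorn}.

Between these extremes, most work concerns a finite number $N$ of pieces.
Nesterov's minimax method \cite[Section~2.3]{Nes} reaches accuracy $\eps$ with
$O(N\eps^{-1/2})$ gradients of convex pieces. Carmon, Jambulapati, Jin and Sidford
\cite{CJJS} use $\tilde O(N\eps^{-2/3}+\sqrt N\eps^{-1})$ queries to individual
pieces, and their lower bound for that oracle contains a term $\sqrt{N/\eps}$.
Hare, Planiden and Sagastiz\'abal \cite{HPS} give a derivative-free
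$\mathcal{VU}$-algorithm that evaluates every piece. Zhang and Sra \cite{ZS} showed
that bundle-level methods can exploit piecewise smoothness without seeing the
pieces, and Lin and Zhang \cite{LZ} accelerated this approach. In their bounds, the
complexity of the smooth problem is multiplied by $N$.

We answer both questions for every compact index set. The governing quantities are
the Kolmogorov widths $d_0\ge d_1\ge\cdots$ of the set of gradients of the pieces
at a point. With curvature $K$ and radius $R$, the optimal error is
\begin{equation}\label{E}
\E(n):=\min_{0\le j\le n}\Big\{\frac{KR^2j}{n^2}+\frac{d_jR}{\sqrt n}\Big\},
\end{equation}
in the sense made precise by Theorems~\ref{t:upper} and \ref{t:lower}. The term
$j=0$ is the rate of \cite{BHM}. For $N$ pieces we obtain
$\tilde O(N+\sqrt{N/\eps})$ iterations, so the factor $N$ in front of
$\eps^{-1/2}$ drops to $\sqrt N$. For infinite index sets we obtain a family of
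sharp exponents between $1/2$ and $2$, which to our knowledge are new.

Access to the representation turns out to be unnecessary. Our algorithm sees only
values of $f$ and $g$, whereas our lower bound on iterations holds even for methods
that see the pieces. A second lower bound shows that a deterministic method using
values alone must also pay the factor $m$, up to a logarithm.

Section~\ref{s:2} develops the two geometric tools. Section~\ref{s:3} lists the
assumptions and explains how subgradients are recovered from values.
Section~\ref{s:4} contains the algorithm and its analysis. The lower bounds are
proved in Section~\ref{s:5}, and explicit rates are derived in Section~\ref{s:6}.
Section~\ref{s:7} describes what remains open. Appendix~\ref{s:app} records the
properties of a smoothed maximum.

\section{Auxiliary Results}\label{s:2}

We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a
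matrix, and $B(x;r)$ for a closed ball. The notation $S\succ0$ means that $S$ is
symmetric and positive definite. Unless stated otherwise, $c$ and $C$ are positive
absolute constants whose values may change from line to line. Throughout, $X$ is
compact and convex, and
\[
x_0\in X\subseteq B(x_0;R),\qquad \Omega:=B(x_0;2R).
\]

\subsection*{Lower-$\C^2$ Functions and Their Widths}

A \emph{lower-$\C^2$ representation} of $F$ on an open set is a formula
$F=\max_{t\in T}F_t$ in which $T$ is compact and $F_t(x)$, $\nabla F_t(x)$ and
$\nabla^2F_t(x)$ are jointly continuous in $(t,x)$ \cite[Definition~10.29]{RW}.
The $j$th \emph{Kolmogorov width} of a compact set $G\subseteq\RR^m$ is
\[
w_j(G):=\min_{\dim V\le j}\ \max_{v\in G}\ \dist(v,V),
\]
where $V$ ranges over linear subspaces.

\begin{defn}
Let $K\ge0$, and let $d=(d_j)_{j\ge0}$ be a nonincreasing sequence of nonnegative
numbers with $L:=d_0>0$. The class $\F(K,d)$ consists of the convex functions $F$,
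defined on an open convex set containing $\Omega$, that have a lower-$\C^2$
representation satisfying
\[
\max_{t\in T}|\nabla^2F_t(x)|\le K
\quad\text{and}\quad
w_j\big(\{\nabla F_t(x):t\in T\}\big)\le d_j
\]
for all $x\in\Omega$ and $j\ge0$. For $\rho>0$ we set
\[
H(\rho):=\sum_{j:\ d_j>\rho}\big(1+\ln(d_j/\rho)\big).
\]
\end{defn}

The pieces need not be convex, and the approximating subspaces may vary
arbitrarily with $x$. Every $F\in\F(K,d)$ is $L$-Lipschitz on $\Omega$. Note that
$H(\rho)$ is either zero or at least one.

The next lemma surrounds every point with an ellipsoid on which $F$ grows slowly.
The volume of this ellipsoid, relative to a ball, is bounded below independently
of $m$.

\begin{lem}\label{l:flat}
Let $F\in\F(K,d)$, let $H=H(\rho)<\infty$, and let $u\in X$. There is a matrix $S$
such that $0\prec S\preceq I$, $-\ln\det S\le6H$, and
\begin{equation}\label{flat}
F(u+Sw)\le F(u)+2\rho|w|+\tfrac K2|w|^2\qquad\text{whenever }|w|\le R.
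\end{equation}
If $H=0$, then $K$ may be replaced by $0$ in \eqref{flat}.
\end{lem}

\begin{proof}
If $H=0$, then $L\le\rho$ and we take $S=I$. Otherwise let $N\ge1$ be the first
index with $d_N\le\rho$. Put $n_i=2^i-1$, and let $q$ be the first index with
$n_q\ge N$, so that $2^{q-1}\le N$. For $0\le i\le q$, choose a subspace $U_i$ of
dimension at most $n_i$ that is within distance $d_{n_i}$ of every
$\nabla F_t(u)$. Set $V_i=U_0+\dots+U_i$. For $i<q$, the space
$V_{i+1}\cap V_i^\perp$ has dimension less than $2^{i+1}$, and the projection of
$\nabla F_t(u)$ onto it has norm at most $d_{n_i}$.

Let $S$ act on this space as multiplication by $2^{i-q}\rho/d_{n_i}<1$, and on
$V_q^\perp$ as the identity. Then
$|S\nabla F_t(u)|\le\rho\sum_{i<q}2^{i-q}+\rho\le2\rho$ for every $t$. Taylor's
theorem, applied to each piece, gives \eqref{flat}. Moreover,
\[
-\ln\det S\le\sum_{i<q}2^{i+1}\Big((q-i)\ln2+\ln\frac{d_{n_i}}{\rho}\Big)
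\le 8N\ln2+4\sum_{j<N}\ln\frac{d_j}{\rho}\le6H.
\]
In the middle step we used that, for $i\ge1$, each of the $2^{i-1}$ indices $j$
with $n_{i-1}<j\le n_i$ satisfies $d_j\ge d_{n_i}$.
\end{proof}

\subsection*{Regularized Inscribed Ellipsoids}

Fix $r>0$, a centre $\hat z\in X$, and a finite list of \emph{cuts}
$\ip{a_j,\cdot}\le\beta_j$ with $a_j\ne0$. A pair $(z,S)$ with $z\in X$ and
$S\succ0$ is \emph{admissible} if
\[
\ip{a_j,z}+r|Sa_j|\le\beta_j\qquad\text{for every }j.
\]
Thus the ellipsoid $z+rSB(0;1)$ satisfies all cuts, but only its centre has to lie
in $X$. Define
\[
\Psi_{\hat z}(z,S):=\frac{|z-\hat z|^2}{2r^2}+\frac12\tr(S^2-I)-\ln\det S .
\]
This function is nonnegative and strictly convex, and its sublevel sets are
compact. The admissible pairs form a convex set. If that set is nonempty, then
$\Psi_{\hat z}$ has a unique minimizer on it, which we call the \emph{optimal pair}.

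The construction regularizes the method of inscribed ellipsoids of Tarasov,
Khachiyan and Erlikh \cite{TKE}, and part (ii) below is the analogue of their
volume estimate. The function $\Psi_{\hat z}$ is a Gaussian relative entropy. It is
minimized under constraints of the same form in confidence-weighted learning
\cite{CDP}.

\begin{lem}\label{l:cut}
Let $(z,S)$ be the optimal pair, let $(z',S')$ be admissible, and put
$\delta=\Psi_{\hat z}(z',S')-\Psi_{\hat z}(z,S)$.
\begin{enumerate}[\rm(i)]
\item We have $\delta\ge|z'-z|^2/(2r^2)$.
\item If $\ip{a,z'-z}+r|S'a|\le0$ for some $a\ne0$, then $\delta>1/40$.
\end{enumerate}
\end{lem}

\begin{proof}
(i): The derivative of $\Psi_{\hat z}$ at $(z,S)$ towards $(z',S')$ is
nonnegative. Expand the quadratic in $z$, and use convexity in $S$.

(ii): Rescale so that $r=1$, and put $h=z'-z$. Normalize the cuts so that
$v_j=Sa_j$ is a unit vector. The pair $(z,S/2)$ satisfies every cut strictly, so
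the active cuts have Lagrange multipliers $\lambda_j\ge0$. All sums below run over
these cuts. The map $S\mapsto S^2$ is a diffeomorphism of the positive definite
cone. We may therefore differentiate the Lagrangian in $S^2$ and in $z$, which
gives
\begin{equation}\label{kkt}
S^{-2}=I+\sum_j\lambda_ja_ja_j^{\top},\qquad
\ip{z-\hat z,h}\ge-\sum_j\lambda_j\ip{a_j,h}.
\end{equation}
In particular, $S^2+\sum_j\lambda_jv_jv_j^\top=I$. Set
\[
W=(S^{-1}S'^2S^{-1})^{1/2},\qquad \nu^2=\tr\big((W-I)^2\big),\qquad
t_j=|S'a_j|=|Wv_j|,
\]
with $\nu\ge0$. Admissibility of $(z',S')$ gives
$\sigma_j:=1-t_j-\ip{a_j,h}\ge0$. We also have
\begin{equation}\label{tj}
\sum_j\lambda_j(t_j-1)^2\le\sum_j\lambda_j|(W-I)v_j|^2\le\nu^2
\end{equation}
and $\tr(S'^2-S^2)=\tr(W^2-I)-\sum_j\lambda_j(t_j^2-1)$. Together with
\eqref{kkt}, these relations yield
\begin{align}
\delta&\ge\tfrac12|h|^2+\sum_j\lambda_j\sigma_j
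-\tfrac12\sum_j\lambda_j(t_j-1)^2+\tfrac12\tr(W^2-I)-\ln\det W\nonumber\\
&\ge\tfrac12|h|^2+\sum_j\lambda_j\sigma_j+\big(\tr(W-I)-\ln\det W\big).
\label{gain}
\end{align}

We now use the vector $a$. Let $\eta=|S^{-1}h|$. Since
$\eta|Sa|\ge-\ip{a,h}\ge|WSa|$, we have $\eta>0$ and $\eta\ge1-\nu$. By
\eqref{kkt},
\[
\eta^2=|h|^2+\sum_j\lambda_j\ip{a_j,h}^2
=|h|^2+\sum_j\lambda_j\ip{a_j,h}(1-t_j-\sigma_j).
\]
Here $|h|\le\eta$, $|\ip{a_j,h}|\le\eta$ and
$\sum_j\lambda_j\ip{a_j,h}^2\le\eta^2$. The Cauchy--Schwarz inequality and
\eqref{tj} therefore give $\eta\le|h|+\nu+\sum_j\lambda_j\sigma_j$. Hence
\begin{equation}\label{move}
1\le|h|+2\nu+\sum_j\lambda_j\sigma_j .
\end{equation}

Suppose that $\delta\le1/40$. The last term of \eqref{gain} is the sum of
$\omega-1-\ln\omega$ over the eigenvalues $\omega$ of $W$, so every eigenvalue is
at most $2$. On $(0,2]$ we have $\omega-1-\ln\omega\ge(\omega-1)^2/4$, and thus
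$\nu\le2\sqrt\delta$. Now \eqref{gain} and \eqref{move} imply
$1\le\sqrt{2\delta}+4\sqrt\delta+\delta<0.9$, a contradiction.
\end{proof}

\section{Assumptions and Approximate Subgradients}\label{s:3}

Our assumptions on $(P)$ are the following.
\begin{description}
\item[A1] The functions $f$ and $g$ belong to $\F(K,d)$.
\item[A2] The set $X$ is known, and it contains a point at which $g\le0$.
\item[A3] The exact values of $f$ and $g$ can be obtained at any point of $\Omega$.
\end{description}
Nothing is assumed about access to the pieces. We first treat the minimization of
a single function $F\in\F(K,d)$ over $X$, and we return to $(P)$ in
Corollary~\ref{c:P}.

A vector $a$ is called a \emph{$\Delta$-subgradient} of $F$ at $x\in X$ if
\[
F(y)\ge F(x)+\ip{a,y-x}-\Delta\qquad\text{for all }y\in\Omega.
\]
Randomized finite differences produce such vectors \cite{LSV}. The deterministic
procedure below is a finite version of lexicographic differentiation \cite{Lex}.

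\begin{lem}\label{l:sub}
For every $x\in X$ and $\Delta>0$, a $\Delta$-subgradient of $F$ at $x$ can be
computed deterministically from $O\big(m\ln(2+mLR/\Delta)\big)$ values of $F$ in
$\Omega$.
\end{lem}

\begin{proof}
We may assume that $\Delta\le LR$. We maintain a ball $B(p;\varrho)$ and intervals
$I_1,\dots,I_m$ such that every subgradient at every point of the ball lies in
$I_1\times\dots\times I_m$. Initially $p=x$, $\varrho=\Delta/(4L)$ and
$I_i=[-L,L]$.

Six values suffice to halve the length $w$ of $I_i$. Put $h=\varrho/6$, and
evaluate $F(p+jhe_i)$ for $j=0,\dots,5$. The successive difference quotients
$s_1\le\dots\le s_5$ lie in $I_i$, so $s_{j+1}-s_j\le w/4$ for some
$j\in\{1,\dots,4\}$. Replace the ball by the smaller ball with centre $p+jhe_i$
and radius $hw/(16L)$. If $p'$ lies in the new ball and $v\in\partial F(p')$, then
convexity and Lipschitz continuity give
\[
s_j-\frac w8\le\frac{F(p')-F(p'-he_i)}h\le v_i
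\le\frac{F(p'+he_i)-F(p')}h\le s_{j+1}+\frac w8 .
\]
Thus $I_i$ can be replaced by an interval of length $w/2$. The other intervals
remain valid, because the balls are nested.

Continue until all lengths are at most $\Delta/(3R\sqrt m)$, and let $a$ be the
vector of midpoints. For the final centre $p$ and any $v\in\partial F(p)$, we have
$|a-v|\le\Delta/(6R)$. Since $|y-x|\le3R$ for $y\in\Omega$,
\[
F(y)\ge F(x)+\ip{v,y-x}-2L|p-x|\ge F(x)+\ip{a,y-x}-\Delta.\qedhere
\]
\end{proof}

\begin{rem}\label{r:grey}
If the pieces are accessible, as in \cite{BHM}, then one active index $t$ and
$m+1$ values of $F_t$ suffice. Indeed, $\nabla F_t(x)\in\partial F(x)$, and
forward differences with step $h\le R$ approximate this vector to within
$K\sqrt m\,h/2$.
\end{rem}

\section{Algorithm and Discussion}\label{s:4}

Fix $\rho>0$ with $H=H(\rho)<\infty$. If $H=0$, we replace $K$ by $0$, as
Lemma~\ref{l:flat} allows. The algorithm is a sequence of stages, each of which
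halves the target accuracy.

\begin{framed}
\noindent\underline{\textbf{The Derivative-Free Inscribed Ellipsoid algorithm (DFIE)}}
\begin{description}
\item[Initialization] Given $\eps>0$, let $J\ge0$ be the least integer with
$KR^2\le2^JH\eps$. Set $y=x_0$.
\item[General step] For $j=J,J-1,\dots,0$, replace $y$ by Stage$(y,2^j\eps)$.
Return the final $y$.
\item[Stage$(y,\xi)$] Set $\theta=1$ if $KR^2\le H\xi$, and
$\theta=\sqrt{H\xi/(KR^2)}$ otherwise. Define $r>0$ and $n_\xi$ by
\begin{equation}\label{par}
\frac1{r^2}=\frac1{R^2}+\frac{256\rho^2}{\xi^2}+\frac{4K\theta}{\xi},\qquad
n_\xi=\Big\lceil\frac{20R^2}{r^2}+\frac{720H+2}{\theta}\Big\rceil .
\end{equation}
Start with $\hat z=x_0$ and no cuts. Perform the following iteration $n_\xi$ times.
\begin{itemize}
\item Compute the optimal pair $(z,S)$, and evaluate $F$ at the trial point
\[x=(1-\theta)y+\theta z.\]
\item \emph{Serious step.} If $\theta<1$ and $F(x)\le F(y)-\theta\xi/2$, then set
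$y=x$ and $\hat z=z$, and delete all cuts.
\item \emph{Null step.} Otherwise compute a $(\theta\xi/4)$-subgradient $a$ at
$x$, and add the cut $\ip{a,\cdot}\le\ip{a,z}$.
\end{itemize}
End the stage early if $a=0$ or if no admissible pair exists. Return the best
point among the input and the trial points.
\end{description}
\end{framed}

\begin{rem}~
\begin{enumerate}[\rm(i)]
\item The optimal pair solves an explicit convex program and costs no function
values.
\item Forming the trial point as a convex combination is the device used in
accelerated level methods \cite{Lan}. Here it magnifies the ellipsoid of
Lemma~\ref{l:flat} by the factor $1/\theta$ in the variable $z$.
\item The shape of that ellipsoid depends on $y$, so it has to be learned again
after each serious step. This costs $O(H)$ null steps each time. The choice of
$\theta$ balances that cost against the gain in {\rm(ii)}.
\end{enumerate}
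\end{rem}

\subsection{Convergence Analysis}

Let $x^*$ minimize $F$ over $X$, and write $F^*=F(x^*)$.

\begin{lem}\label{l:stage}
Let $y\in X$. If $\theta=1$, or if $F(y)\le F^*+2\xi$, then
{\rm Stage}$(y,\xi)$ returns a point of $X$ with value at most $F^*+\xi$.
\end{lem}

\begin{proof}
Suppose that the input and all trial points have value greater than $F^*+\xi$.
The serious steps divide the stage into \emph{phases}, during which $y$ and
$\hat z$ are fixed. There are no serious steps if $\theta=1$, and otherwise each
one lowers $F(y)$ by at least $\theta\xi/2$. Hence there are fewer than $2/\theta$
serious steps and at most $3/\theta$ phases.

Fix a phase. Put $u=(1-\theta)y+\theta x^*$, and let $S^*$ be the matrix that
Lemma~\ref{l:flat} provides at $u$. At every null step of the phase,
\begin{equation}\label{null}
F(x)>F(u)+\theta\xi/2 .
\end{equation}
For $\theta=1$, this holds because $u=x^*$. For $\theta<1$, it follows from
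$F(x)>F(y)-\theta\xi/2$ and $F(u)\le(1-\theta)F(y)+\theta F^*<F(y)-\theta\xi$.

By \eqref{flat} and \eqref{par}, every $w$ with $|w|\le1$ satisfies
\[
F(u+\theta rS^*w)\le F(u)+2\rho\theta r+\tfrac12K\theta^2r^2\le F(u)+\theta\xi/4 .
\]
Combining this with \eqref{null}, we see that the vector $a$ of a null step obeys
\[
\theta\ip{a,x^*+rS^*w-z}=\ip{a,u+\theta rS^*w-x}
\le F(u+\theta rS^*w)-F(x)+\theta\xi/4<0 .
\]
Thus $a\ne0$, and $(x^*,S^*)$ is admissible throughout the phase. In particular,
the stage does not end early.

Let the phase contain $q$ null steps, and let $(z,S)$ be the optimal pair for
these $q$ cuts. Lemma~\ref{l:cut}(ii) gives $\Psi_{\hat z}(z,S)\ge q/40$. Since
$S^*\preceq I$, Lemma~\ref{l:cut}(i) then yields
\[
\frac q{40}+\frac{|x^*-z|^2}{2r^2}\le\Psi_{\hat z}(x^*,S^*)
\le\frac{|x^*-\hat z|^2}{2r^2}+6H .
\]
If another phase follows, its centre is $z$, so these inequalities telescope. The
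stage therefore has at most $20R^2/r^2+720H/\theta$ null steps. Adding the serious
steps gives fewer than $n_\xi$ iterations, a contradiction.
\end{proof}

\begin{thm}\label{t:upper}
Let $F\in\F(K,d)$, let $\eps,\rho>0$, and let $H=H(\rho)<\infty$. Then {\rm DFIE}
returns $x\in X$ with $F(x)\le F^*+\eps$ after at most
\begin{equation}\label{nbar}
\bar n=C\Big(1+H+\sqrt{\frac{HKR^2}{\eps}}+\frac{\rho^2R^2}{\eps^2}\Big)
\end{equation}
iterations. Each iteration uses $O\big(m\ln(2+m\bar nLR/\eps)\big)$ values of $F$.
If $n\ge1$ and $\eps\ge\E(n)$, then the choice $\rho=\eps\sqrt n/R$ gives
\[
\bar n\le Cn\ln(2+LR/\eps).
\]
\end{thm}

\begin{proof}
The first stage has $\theta=1$. Correctness follows from Lemma~\ref{l:stage} by
induction over the stages. By \eqref{par}, the first stage takes
$O(1+H+\rho^2R^2/\eps^2)$ iterations. In every later stage, $\theta<1$ and
\[
1\le\frac1\theta\le\frac H\theta=\frac{\theta KR^2}{\xi}=\sqrt{\frac{HKR^2}{\xi}} .
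\]
Hence $n_\xi=O\big(\sqrt{HKR^2/\xi}+\rho^2R^2/\xi^2\big)$. Summing over
$\xi=2^j\eps$ proves \eqref{nbar}. Since $\theta\xi\ge\eps/\bar n$ in every stage,
Lemma~\ref{l:sub} gives the number of values.

For the last assertion, let $j$ attain the minimum in \eqref{E}. Then $j\le n$,
$d_j\le\rho$ and $jKR^2/\eps\le n^2$. Consequently $H\le Cj\ln(2+LR/\eps)$, and we
substitute this into \eqref{nbar}.
\end{proof}

\begin{cor}\label{c:P}
Suppose that {\bf A1}--{\bf A3} hold, and let $f_{\rm opt}$ be the optimal value
of $(P)$. A point $x\in X$ with $f(x)\le f_{\rm opt}+\eps$ and $g(x)\le\eps$ can
be found in $O\big(\bar n\ln(2+LR/\eps)\big)$ iterations.
\end{cor}

\begin{proof}
For $\tau\in\RR$, put $F^\tau=\max\{f-\tau,g\}$. This function has a
representation over the disjoint union of the two index sets, with curvature at
most $K$ and widths at most $d_{\lfloor j/2\rfloor}$. This change doubles $H$.

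Run DFIE on $F^\tau$ with accuracy $\eps/2$, and \emph{accept} $\tau$ if the output
satisfies $F^\tau(x)\le\eps/2$. Every $\tau\ge f_{\rm opt}$ is accepted. Apply
bisection to $[f(x_0)-LR,f(x_0)+LR]$, keeping an accepted upper endpoint and a
lower endpoint that is at most $f_{\rm opt}$. Once the length is at most $\eps/2$,
the output for the upper endpoint has the required properties.
\end{proof}

\begin{rem}
The constants $K$ and $d_1,d_2,\dots$ need not be known. The analysis uses only the
conclusion of Lemma~\ref{l:flat}, which persists when $H$, $K$ and $\rho$ are
increased. Suppose that the bracket in \eqref{nbar} is at most a given budget $n$
for some $\rho$. Then one of the triples
\[
(H',K',\rho')=\Big(2^i,\ \frac{2n^2\eps}{2^iR^2},\ \frac{\eps\sqrt n}{R}\Big),
\qquad 1\le2^i\le2n,
\]
is valid. Running all of them and keeping the best point takes $O(n\ln(2n))$
iterations.
\end{rem}

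\section{Lower Bounds}\label{s:5}

In this section $x_0=0$, $X=B(0;R)$, and there is no functional constraint.
Queries are made in $\Omega$. The \emph{error} of an output $x\in X$ is
$F(x)-F^*$. A \emph{representation query} at $x$ returns $F_t(x)$ for all
$t\in T$, and then $\nabla F_t(x)$ for one index $t$ that the algorithm selects.
Selecting an active index simulates the usual first-order oracle.

\begin{thm}\label{t:lower}
There are absolute constants $c,C>0$ such that the following statements hold for
all $K$, $d$, $R$, all $n\ge1$ and all $m\ge Cn^5$.
\begin{enumerate}[\rm(i)]
\item For every randomized algorithm that makes $n$ representation queries, there
is $F\in\F(K,d)$ on which its error is at least $c\,\E(n)$ with probability at
least $1/2$.
\item For every deterministic algorithm that uses at most $c\,mn/\ln(2n)$ exact
values of $F$, there is $F\in\F(K,d)$ on which its error is at least $c\,\E(n)$.
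\end{enumerate}
In both cases $F$ is the maximum of $N\le n+1$ convex $\C^2$ functions on $\RR^m$
whose gradients have norm at most $d_{N-1}$.
\end{thm}

\subsection{The Hard Functions}

Let $j$ be the largest index in $\{0,\dots,n\}$ with
$KR^2j/n^2\le d_jR/\sqrt n$. Put
\[
N=j+1,\qquad k=\lceil(n+1)/N\rceil,\qquad R_0=2000\,k\sqrt{Nk}.
\]
Then $n<Nk\le3n$ and $R_0^2=O(n^3)$. Testing \eqref{E} at $N-1$ and at $N$ gives
\begin{equation}\label{bal}
\E(n)\le\frac{2d_{N-1}R}{\sqrt n},\qquad\text{and}\qquad
\E(n)\le\frac{2KR^2N}{n^2}\quad\text{if }k>1 .
\end{equation}

Let $\Phi$ be the smoothed maximum of Lemma~\ref{l:Phi}. Given vectors $b_{l,i}$
for $1\le l\le k$ and $1\le i\le N$, define
\[
\varphi_i(x)=\Phi\big(\ip{b_{1,i},x}-5,\ \ip{b_{2,i},x}-10,\ \dots,\
\ip{b_{k,i},x}-5k\big),\qquad \varphi=\max_{i\le N}\varphi_i .
\]
We refer to $l$ as the \emph{level}. Each piece is a locally smoothed Nemirovski
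function, as in \cite{GN}. The system $(b_{l,i})$ is called \emph{good} if
\begin{itemize}
\item for each $i$, the matrix with rows $b_{1,i},\dots,b_{k,i}$ has norm at most
$4$, and
\item some $\bar x$ with $|\bar x|\le240\sqrt{Nk}$ satisfies
$\ip{b_{l,i},\bar x}\le-1$ for all $l$ and $i$.
\end{itemize}

For a good system, $|\nabla\varphi_i|\le4$ and $|\nabla^2\varphi_i|\le32$, and the
Hessians vanish if $k=1$. Set
\[
F_i(x)=\frac{c_0\,\E(n)}{k}\,\varphi_i\Big(\frac{R_0x}{R}\Big).
\]
For a small absolute constant $c_0$, \eqref{bal} implies $|\nabla F_i|\le d_{N-1}$
and $|\nabla^2F_i|\le K$. As there are only $N$ pieces, $F=\max_iF_i$ belongs to
$\F(K,d)$. Also, $|8k\bar x|\le R_0$ and $\varphi(8k\bar x)\le-8k-2$.

We may therefore work with $\varphi$ and with queries in $B(0;2R_0)$. It suffices
to find a good system for which the output $x$ satisfies
\begin{equation}\label{goal}
\varphi(x)\ge-5k-2,
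\end{equation}
because the error for $F$ is then at least $3c_0\,\E(n)$.

\subsection{The Number of Iterations}

\begin{proof}[Proof of Theorem~\ref{t:lower}{\rm(i)}]
We use random directions, in the manner of \cite{WS}. Let the $b_{l,i}$ be
independent centred Gaussian vectors with covariance $I/m$. Their Gram matrix
$\Gamma$ satisfies $\mathbb E\tr((\Gamma-I)^2)\le2(Nk)^2/m$. With probability at
least $7/8$, its spectrum therefore lies in $[1/4,4]$. In that case the system is
good: take the least-norm solution of the equations $\ip{b_{l,i},\bar x}=-1$.

Run the algorithm against the following modified oracle. All vectors are initially
hidden. At a query $x$, the oracle discloses every inner product
$\ip{b_{l,i},x}$, and hence every value $\varphi_i(x)$. When the algorithm selects
$i$, the oracle discloses the hidden vector of lowest level in piece $i$, if one
remains. As the gradient it returns $\sum_l(\partial_l\Phi)\,b_{l,i}$, summed over
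the disclosed vectors only.

Let $x_1,\dots,x_n$ be the queries and $x_{n+1}$ the output. Let
$q_1,\dots,q_{n+1}$ be their Gram--Schmidt vectors, with $q_j=0$ when $x_j$ adds no
new direction. Given the history, the component of a hidden vector orthogonal to
the past queries is still centred Gaussian with covariance $I/m$. For each vector
$b$ of the system, the sum of $\ip{b,q_j}^2$ over those $j$ for which $b$ is hidden
when $x_j$ is chosen thus has mean at most $(n+1)/m$. By Markov's inequality,
\begin{equation}\label{hid}
|\ip{b,x_j}|\le1\qquad\text{whenever $b$ is hidden when $x_j$ is chosen,}
\end{equation}
except with probability $4R_0^2Nk(n+1)/m\le1/8$.

Assume \eqref{hid}. If a query discloses $b_{l,i}$, then the $l$th argument of
$\Phi$ in $\varphi_i$ is at least $-5l-1$, while all later arguments are at most
$-5l-4$. By Lemma~\ref{l:Phi}(iii), the omitted terms of the gradient vanish. The
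modified run is therefore the true run. Since $n<Nk$, some vector is still hidden
at the end, and \eqref{hid} and Lemma~\ref{l:Phi}(ii) give \eqref{goal}. Thus, with
probability at least $3/4$, the system is good and \eqref{goal} holds. Averaging
yields one good system with the required property.
\end{proof}

\subsection{The Number of Function Values}

The adversary below fixes one level at a time. While a level is open, it answers as
though the $N$ slopes of that level summed to zero, which keeps all later levels
invisible. It then combines two different families that are consistent with its
answers, and so obtains slopes with a common descent direction. The use of known
and hidden parts of a slope, and of one hyperplane section per query, follows Kerger
\cite{Ker}. Delayed choices of direction are used for a single smooth function in
\cite{Wu}.

\begin{proof}[Proof of Theorem~\ref{t:lower}{\rm(ii)}]
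Put $Q=\lfloor Nm/(16\ln(2N))\rfloor$. We count the output as a query and add dummy
queries, so that there are $k$ blocks of $Q$ queries. This is possible when $c$ is
small. The vectors of level $l$ are fixed at the end of block $l$. Let
$\varphi_i^l$ denote $\varphi_i$ with only its first $l$ arguments. We shall
arrange the following.
\begin{enumerate}[\rm(a)]
\item The vectors $b_{l,i}$ have norm at most $4$ and are orthogonal to all vectors
of earlier levels.
\item $|\ip{b_{l,i},q}|\le1$ for every query $q$ of an earlier block.
\item The answer to each query $x$ of block $l$ equals $\max_i\varphi_i^l(x)$ and
is at least $-5l-1$.
\item The convex hull of $b_{l,1},\dots,b_{l,N}$ has distance at least
$1/(240\sqrt N)$ from the origin.
\end{enumerate}

\emph{Step 1: these properties suffice.} By (d), the span of level $l$ contains a
vector of norm at most $240\sqrt N$ whose inner product with each $b_{l,i}$ is at
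most $-1$. By (a), the sum of these vectors can serve as $\bar x$, and the system
is good.

Let $x$ be a query of block $l$, with answer $\beta$. By (b) and (c), all arguments
of level greater than $l$ are at most $\beta-3$. If $\varphi_i^l(x)\ge\beta-2$,
then $\varphi_i(x)=\varphi_i^l(x)$ by Lemma~\ref{l:Phi}(iv). Otherwise all
arguments of $\varphi_i$ are at most $\beta-1$, and $\varphi_i(x)<\beta$, by
Lemma~\ref{l:Phi}(ii). Hence $\varphi(x)=\beta$. All answers are therefore true
values of $\varphi$, and (c) gives \eqref{goal}.

\emph{Step 2: opening a level.} Let $Y$ be the orthogonal complement of the vectors
of earlier levels. There are $O(mn)$ queries, each of norm at most $2R_0$. Since
$m\ge Cn^5$, the ratio $m/R_0^2$ exceeds any prescribed multiple of $\ln(2mn)$
when $C$ is large. Consequently, a uniformly random unit vector in a subspace of
dimension at least $m/2$ has inner product at most $1/4$ in absolute value with all
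earlier queries, except with probability $1/(2N)$.

If $N=1$, answer the block as though $b_{l,1}=0$. Then choose a unit vector
$b_{l,1}\in Y$ that is orthogonal to the $Q\le m/4$ queries of the block and
satisfies (b). This gives (a)--(d).

Now let $N\ge2$. Choose orthonormal vectors $u_1,\dots,u_N\in Y$ with
$|\ip{u_i,q}|\le1/4$ for all earlier queries $q$. Let $\bar u$ be their mean and
$Y'$ their orthogonal complement in $Y$. The space of matrices
\[
Z_0=\Big\{A=(a_1,\dots,a_N):\ a_i\in Y',\ \sum_ia_i=0\Big\},
\]
with the Frobenius inner product, has dimension $D\ge(N-1)(m-Nk)\ge Nm/4$. A matrix
$A$ defines the candidate slopes
\begin{equation}\label{cand}
b_{l,i}=u_i-\bar u+a_i/\sqrt m .
\end{equation}
Let $P_0$ consist of the $A\in Z_0$ with $|A|\le3\sqrt m$ and
$|\ip{a_i,q}|\le\sqrt m/2$ for all $i$ and all earlier queries $q$.

For an affine subspace $Z$, let $\gamma_Z$ be the standard Gaussian measure on $Z$,
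centred at the point nearest to the origin. A sample from $\gamma_{Z_0}$ is a
standard Gaussian $m\times N$ matrix multiplied on each side by an orthogonal
projection. Its norm exceeds $2\sqrt m+\sqrt N$ with probability at most $e^{-m/2}$
\cite[Theorem~II.13]{DS}. Each $\ip{a_i,q}$ is centred Gaussian with variance at
most $4R_0^2$. A union bound gives $\gamma_{Z_0}(P_0)\ge1/2$.

\emph{Step 3: answering the block.} After $j$ queries we keep an affine subspace
$Z_j\subseteq Z_0$ of codimension at most $j$ and a closed set
$P_j\subseteq P_0\cap Z_j$ with $\gamma_{Z_j}(P_j)\ge N^{-j}/2$. Given the next
query $x$, choose $i$ such that the set $P'$ of matrices in $P_j$ for which piece
$i$ attains $\max_{i'}\varphi_{i'}^l(x)$ has at least a fraction $1/N$ of the
measure of $P_j$. By Fubini's theorem, the linear function $A\mapsto\ip{a_i,x}$ has
a level set $Z_{j+1}$ in $Z_j$ with
$\gamma_{Z_{j+1}}(P'\cap Z_{j+1})\ge\gamma_{Z_j}(P')$. Put
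$P_{j+1}=P'\cap Z_{j+1}$. The value $\varphi_i^l(x)$ is constant on $P_{j+1}$, and
we return it. It is at least $-5l-1$, because the slopes \eqref{cand} sum to zero
and so one of them has nonnegative inner product with $x$.

\emph{Step 4: closing the level.} The dimension $D'$ of $Z_Q$ is at least $D/2$. A
ball of radius $\sqrt D/10$ in $Z_Q$ has Gaussian measure at most
\[
\mathbb P\big(\chi^2_{D'}\le D'/50\big)\le(e/50)^{D'/2}\le e^{-D/2}<N^{-Q}/2,
\]
where we used $Q\ln N\le D/4$. Hence there are $A,A'\in P_Q$ with
$\sum_i|a_i'-a_i|^2\ge D/100$. Averaging over all subsets of $\{1,\dots,N\}$, we
find a subset $\Lambda$ with
\[
\Big|\sum_{i\in\Lambda}(a_i'-a_i)\Big|^2\ge\frac14\sum_i|a_i'-a_i|^2\ge\frac{Nm}{1600}.
\]
Let $\tilde A$ have the columns $a_i'$ for $i\in\Lambda$ and $a_i$ for
$i\notin\Lambda$. Define level $l$ by applying \eqref{cand} to $\tilde A$.

Properties (a) and (b) hold column by column. At each query of the block, $A$ and
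$A'$ have the same designated active piece, with the same value, and no piece
exceeds this value under either matrix. Each piece depends on just one column, so
(c) holds for $\tilde A$.

Finally, $|\tilde A|\le5\sqrt m$ and $|\sum_i\tilde a_i|\ge\sqrt{Nm}/40$. Let
$\lambda$ be a probability vector at distance $\eta$ from $(1/N,\dots,1/N)$.
Projecting onto the span of the $u_i$ and onto $Y'$ gives
\[
\Big|\sum_i\lambda_ib_{l,i}\Big|
\ge\max\Big\{\eta,\ \frac1{40\sqrt N}-5\eta\Big\}\ge\frac1{240\sqrt N}.
\]
This is (d), and the proof is complete.
\end{proof}

\section{Explicit Rates}\label{s:6}

\subsection{Finite Max Functions}

\begin{ex}
Consider the convex maxima of at most $N$ pieces whose gradients are bounded by $L$
and whose Hessians are bounded by $K$. We may take $d_j=L$ for $j<N$ and $d_j=0$
for $j\ge N$. Then $\E(n)=LR/\sqrt n$ for $n<N$, and
\[
\E(n)=\min\big\{LR/\sqrt n,\ KR^2N/n^2\big\}\qquad\text{for }n\ge N.
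\]
Whenever $\E(n)>0$, the hard functions have at most $N$ pieces, by \eqref{bal}. In
high dimension, and for $\eps\le cLR$, the optimal number of iterations is therefore
\[
\min\Big\{\frac{L^2R^2}{\eps^2},\ N+\sqrt{\frac{NKR^2}{\eps}}\Big\}
\]
up to a factor $O(\ln(2+LR/\eps))$. The optimal number of values for deterministic
methods is $m$ times this quantity, up to logarithmic factors.
\end{ex}

\subsection{Semi-Infinite Problems}

Fix integers $p,s\ge1$, and take $K=R=1$. Let $\mathcal S(p,s)$ be the class of
convex functions with a lower-$\C^2$ representation over $T=[0,1]^p$ such that, for
every $x\in\Omega$,
\begin{itemize}
\item $|\nabla^2F_t(x)|\le1$ for all $t$, and
\item the map $t\mapsto\nabla F_t(x)$ is of class $\C^s$, and its partial
derivatives of orders $0,\dots,s$ have Euclidean norm at most $1$.
\end{itemize}
For this class the rate is determined without logarithmic loss.

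\begin{cor}\label{c:semi}
Put $\alpha=s/p$ and
\[
\kappa=
\begin{cases}
\dfrac12+\alpha,&\text{if }\alpha\le1/2,\\[2ex]
\dfrac{1+4\alpha}{2+2\alpha},&\text{if }\alpha\ge1/2 .
\end{cases}
\]
In every dimension, {\rm DFIE} attains the error $n^{-\kappa}$ on
$\mathcal S(p,s)$ in $O(n)$ iterations. For $m\ge Cn^5$, both parts of
Theorem~\ref{t:lower} hold on $\mathcal S(p,s)$ with an error of order
$n^{-\kappa}$. The implied constants depend only on $p$ and $s$.
\end{cor}

\begin{proof}
Constants in this proof may depend on $p$ and $s$. Note that $\kappa$ is always the
smaller of the two displayed expressions.

Divide $T$ into $q^p$ equal cubes. On each cube, replace $t\mapsto\nabla F_t(x)$ by
its Taylor polynomial of degree $s-1$. The error is $O(q^{-s})$, and the
coefficients span a space of dimension $O(q^p)$. We may thus take
$d_j=C(j+1)^{-\alpha}$. With $M=(C/\rho)^{1/\alpha}$, this gives
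\[
H(\rho)=\sum_{1\le i<M}\big(1+\alpha\ln(M/i)\big)\le(1+\alpha)M .
\]
Choose $\eps=n^{-\kappa}$ and $\rho=\eps\sqrt n$. Then $H=O(n^{\zeta})$ with
$\zeta=(\kappa-1/2)/\alpha$. The definition of $\kappa$ gives $\zeta\le1$ and
$\zeta+\kappa\le2$, so \eqref{nbar} is $O(n)$.

For the lower bounds, apply Theorem~\ref{t:lower} with $d_j=c_1(j+1)^{-\alpha}$.
Since $j\le n$ in \eqref{E}, we have $\E(n)\ge cn^{-1/2-\alpha}$. Considering
separately the indices $j$ above and below $n^{3/(2+2\alpha)}$, we also get
$\E(n)\ge cn^{-(1+4\alpha)/(2+2\alpha)}$. Hence $\E(n)\ge cn^{-\kappa}$.

It remains to index the hard pieces $F_1,\dots,F_N$ by $T$. Choose smooth functions
$\chi_i:T\to[0,1]$ with disjoint supports, with maximum $1$, and with derivatives
of order at most $s$ bounded by $CN^{\alpha}$. Let $\mu$ be a constant that lies
below every $F_i$ on $B(0;3)$, for every good system. The pieces
\[
\tilde F_t=\mu+\sum_{i=1}^N\chi_i(t)(F_i-\mu)
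\]
have maximum $\max_iF_i$ on that ball, and their Hessians have norm at most $1$.
Since $|\nabla F_i|\le c_1N^{-\alpha}$, they satisfy the conditions of
$\mathcal S(p,s)$ when $c_1$ is small. One representation query to the finite
family simulates one such query to $(\tilde F_t)_{t\in T}$.
\end{proof}

\begin{table}[ht]
\centering
\caption{The optimal error on $\mathcal S(p,s)$. The bound of \cite{BHM} is
$n^{-1/2}$ in every case.}
\medskip
\begin{tabular}{c|cccc}
\hline\hline
 & $p=1$ & $p=2$ & $p=3$ & $p=4$\\
\hline
$s=1$ & $n^{-5/4}$ & $n^{-1}$ & $n^{-5/6}$ & $n^{-3/4}$\\
$s=2$ & $n^{-3/2}$ & $n^{-5/4}$ & $n^{-11/10}$ & $n^{-1}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{s:7}

The curvature and the widths of a lower-$\C^2$ representation determine the optimal
rate of convex minimization in high dimension, and function values alone attain
that rate.

Several questions remain. Theorem~\ref{t:lower}(ii) covers only deterministic
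methods that query the maximum. We do not know whether randomization, or additional
queries to individual pieces, can reduce the total number of values substantially.
The condition $m\ge Cn^5$ has not been optimized, and logarithmic gaps remain for
general width sequences and for functional constraints. Finally,
Lemma~\ref{l:sub} relies on exact values and very small steps, and each iteration
solves a log-determinant program. An implementation would use Remark~\ref{r:grey}
or randomized differences, and it would benefit from a cheaper update of the
ellipsoid. We have not tested the algorithm numerically.

\appendix
\section{Appendix}\label{s:app}

\begin{lem}\label{l:Phi}
For a vector $y$ of any length $k\ge1$, let
\[
\Phi(y)=\min_{\tau\in\RR}\Big\{\tau+\frac13\sum_{l=1}^k(y_l-\tau)_+^3\Big\}.
\]
\begin{enumerate}[\rm(i)]
\item $\Phi$ is convex and of class $\C^2$, its gradient is a probability vector,
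and $|\nabla^2\Phi|\le2$. It is affine when $k=1$.
\item $\max_ly_l-1\le\Phi(y)\le\max_ly_l+1/3$.
\item If $y_l\le\max_{l'}y_{l'}-1$, then $\partial_l\Phi(y)=0$.
\item Appending coordinates that are at most $\Phi(y)-1$ leaves the value unchanged.
\end{enumerate}
\end{lem}

\begin{proof}
The function being minimized is jointly convex in $(y,\tau)$, so $\Phi$ is convex.
Put $v_l=(y_l-\tau)_+$. The minimizer $\tau$ is the unique solution of
$\sum_lv_l^2=1$. It follows that
\[
0\le v_l\le1,\qquad \max_ly_l-1\le\tau<\max_ly_l,\qquad \tau\le\Phi(y)\le\tau+1/3 .
\]
This proves (ii). It also proves (iv), since coordinates below $\tau$ change neither
the equation for $\tau$ nor the value. By the implicit function theorem, $\tau$ is
a $\C^1$ function of $y$. Therefore
\[
\partial_l\Phi=v_l^2,\qquad
\nabla^2\Phi=2\Big(\operatorname{diag}(v)-\frac{vv^\top}{\sum_lv_l}\Big)\preceq2I,
\]
which gives (i) and (iii).
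\end{proof}

\end{document}
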